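# A Short Proof of Strong Convergence for the Parallel Viscosity-Type Subgradient Extragradient-Line Method with Monotone Lipschitz Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suantai, Peeyada, Yambangwai and Cholamjiak proved strong convergence of a parallel viscosity-type subgradient extragradient-line method for finitely many monotone, Lipschitz continuous variational inequalities that have a common solution in a Hilbert space. In their theorem the viscosity weights tend to zero and have a divergent sum, while the other weights stay away from zero. We give a short, self-contained proof of this theorem. A single estimate shows that every sufficiently late step either contracts the distance to the expected limit or ends close to that limit. No preliminary bound on the iterates and no lemma of Xu, Maingé or Saejung–Yotkaew type is needed. The same proof allows the other weights to tend to zero, provided the viscosity weight is negligible compared with each of them.

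**Keywords:** variational inequality problems; subgradient extragradient method; viscosity approximation; monotone mapping; strong convergence

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. We call $f:H\to H$ a *strict contraction* with constant $k\in[0,1)$ if $\|f(x)-f(y)\|\le k\|x-y\|$ for all $x,y\in H$. A mapping $A:H\to H$ is

1. *monotone on $C$* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$;
2. *$L$-Lipschitz continuous*, where $L>0$, if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$.

The variational inequality problem, which goes back to Hartman and Stampacchia [1], asks for a point $x^*\in C$ with

$$\langle Ax^*,u-x^*\rangle\ge0,\qquad\forall u\in C.\tag{1}$$

We write $VI(C,A)$ for its solution set.

The extragradient method of Korpelevich [2] solves (1) with two projections onto $C$ per iteration. Censor, Gibali and Reich [3] replaced the second one by a projection onto a half-space:

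$$\begin{cases}y_n=P_C(x_n-\lambda Ax_n),\\ T_n=\{z\in H:\langle x_n-\lambda Ax_n-y_n,z-y_n\rangle\le0\},\\ x_{n+1}=P_{T_n}(x_n-\lambda Ay_n).\end{cases}\tag{2}$$

If $A$ is monotone and $L$-Lipschitz continuous, (1) is solvable and $0<\lambda<1/L$, then (2) converges weakly. Kraikaew and Saejung [4] obtained strong convergence by adding a Halpern step. Shehu and Iyiola [5] used the viscosity step of Moudafi [6] together with a line search, so that $L$ need not be known. Suantai, Peeyada, Yambangwai and Cholamjiak [7] then treated $N$ operators in parallel, in order to find

$$x^*\in F:=\bigcap_{i=1}^N VI(C,A_i).\tag{3}$$

Their convergence theorem is Theorem 1 below.

The proof in [7] first bounds the iterates by induction. It then derives one estimate for the residuals and another for the distance to the limit. Finally, it treats two cases, one by Xu's lemma [8] and the other by Maingé's auxiliary index sequence [9]. The shortest approach previously known to us replaces the two cases by the subsequence lemma of Saejung and Yotkaew [10], or by the related lemma of He and Yang [11]. This keeps the preliminary bound and the estimates, and moves the case analysis into the proof of the lemma. One can also reduce to a general theorem on sequences of quasi-nonexpansive mappings, such as that of Aoyama and Kohsaka [12], but the convergence argument then lies in the cited theorem. Recently, Barros et al. [13, Lemma 3.1] used another scalar lemma, proved by examining threshold crossings, for Halpern's method in finite dimensions.

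In this paper we prove the theorem of [7] without such tools. Put $a_n=\|x_n-x^*\|^2$ and $\gamma_n=(1-k)\alpha_n^0$, where $x^*$ is the expected limit and $\alpha_n^0$ is the viscosity weight. Under the hypotheses of Theorem 1, we show that for each $\varepsilon>0$,

$$a_{n+1}\le\max\{\varepsilon,(1-\gamma_n)a_n\}\quad\text{for all large }n.\tag{4}$$

Convergence follows by iterating (4). To prove (4), we pair the update equation with $x_{n+1}-x^*$. At any step that fails to contract, the resulting inequality bounds $x_{n+1}$, controls all the residuals, and estimates $a_{n+1}$.

Several ingredients are borrowed. Looking only at the steps where the distance fails to decrease is Maingé's idea [9], on which [10,11] also build. Lemma 1 is due to Minty [14]. Lemma 2 is the basic estimate of [3], written with an arbitrary test point as in Nemirovski's analysis of the prox-method [15]. Both lemmas are proved below. Our contribution is the combined estimate (12) and the direct passage from it to (4).

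## 2. Preliminaries

We use only the following textbook facts (see [16]). Bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed. A strict contraction of $H$ has exactly one fixed point. The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and for $x\in H$ and $p\in K$,

$$p=P_Kx\iff\langle p-x,p-u\rangle\le0,\quad\forall u\in K.\tag{5}$$

Finally, for all $a,b,c\in H$,

$$2\langle a-b,a-c\rangle=\|a-b\|^2+\|a-c\|^2-\|b-c\|^2.\tag{6}$$

**Lemma 1** (Minty). *Let $A:H\to H$ be continuous, and monotone on $C$. Then*

$$VI(C,A)=\{w\in C:\langle Au,w-u\rangle\le0,\ \forall u\in C\}.$$

*In particular, $VI(C,A)$ is closed and convex.*

**Proof.** If $w\in VI(C,A)$ and $u\in C$, then $\langle Au,w-u\rangle\le\langle Aw,w-u\rangle\le0$. Conversely, let $w$ belong to the right-hand side and let $u\in C$. Testing with $u_t=w+t(u-w)$, $0<t\le1$, gives $\langle Au_t,u-w\rangle\ge0$. Now let $t\to0$. □

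**Lemma 2.** *Let $A:H\to H$ be monotone on $C$, and let $x\in H$, $\lambda>0$ and $\mu\in(0,1)$. Put*

$$y=P_C(x-\lambda Ax),\quad T=\{w\in H:\langle x-\lambda Ax-y,w-y\rangle\le0\},\quad z=P_T(x-\lambda Ay).$$

*If $\lambda\|Ax-Ay\|\le\mu\|x-y\|$, then for every $u\in C$,*

$$\|z-u\|^2+(1-\mu)\big(\|x-y\|^2+\|y-z\|^2\big)+2\lambda\langle Au,y-u\rangle\le\|x-u\|^2.\tag{7}$$

**Proof.** By (5), $C\subseteq T$. Using (5) for $P_T$, then $z\in T$, and then monotonicity, we have

$$\langle z-x+\lambda Ay,z-u\rangle\le0,\qquad\langle y-x+\lambda Ax,y-z\rangle\le0,\qquad\lambda\langle Au-Ay,y-u\rangle\le0.$$

Adding these inequalities gives

$$\begin{aligned}\langle z-x,z-u\rangle+\langle y-x,y-z\rangle+\lambda\langle Au,y-u\rangle&\le\lambda\langle Ax-Ay,z-y\rangle\\&\le\tfrac{\mu}{2}\big(\|x-y\|^2+\|y-z\|^2\big).\end{aligned}$$

Multiply by $2$ and expand the first two inner products by (6). The terms $\|x-z\|^2$ cancel, and (7) remains. □

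## 3. Main Results

For $i=1,\dots,N$, let $A_i:H\to H$ be monotone on $C$ and $L_i$-Lipschitz continuous. Suppose that the set $F$ in (3) is nonempty, and let $f:H\to H$ be a strict contraction with constant $k\in[0,1)$. The method of [7] does not use the constants $L_i$ and reads as follows.

**Algorithm 1.** *Fix $\rho,\mu\in(0,1)$ and weights $\alpha_n^0,\dots,\alpha_n^N\in(0,1)$ with $\sum_{i=0}^N\alpha_n^i=1$. Start from any $x_1\in H$, and perform the following steps for $n=1,2,\dots$*

**Step 1:** *For each $i=1,\dots,N$, let $\lambda_n^i$ be the first of the numbers $1,\rho,\rho^2,\dots$ for which $y_n^i=P_C(x_n-\lambda_n^iA_ix_n)$ satisfies*

$$\lambda_n^i\|A_ix_n-A_iy_n^i\|\le\mu\|x_n-y_n^i\|.\tag{8}$$

**Step 2:** *For each $i=1,\dots,N$, put*

$$T_n^i=\{z\in H:\langle x_n-\lambda_n^iA_ix_n-y_n^i,z-y_n^i\rangle\le0\},\qquad z_n^i=P_{T_n^i}(x_n-\lambda_n^iA_iy_n^i).$$

**Step 3:** *Put*

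$$x_{n+1}=\alpha_n^0f(x_n)+\sum_{i=1}^N\alpha_n^iz_n^i.\tag{9}$$

**Remark 1.** Three conventions of [7] have been made explicit.

- The weights sum to one, as is used throughout the proof there.
- The iterates may leave $C$, so $f$ is defined on $H$. A contraction given only on $C$ is covered through its extension $f\circ P_C$.
- We take $k\in[0,1)$, as in the definition in [7]. The range $(0,1]$ printed in its Section 3 is a misprint. Indeed, for $C=H$, $A_i=0$ and $f(x)=x+e$ with $e\ne0$, the iterates $x_{n+1}=x_n+\alpha_n^0e$ diverge under condition (a) below.

**Theorem 1.** *In the setting above, suppose that*

*(a) $\lim_{n\to\infty}\alpha_n^0=0$ and $\sum_{n=1}^\infty\alpha_n^0=\infty$;*

*(b) $\liminf_{n\to\infty}\alpha_n^i>0$ for $i=1,\dots,N$.*

*Then Algorithm 1 is well defined, and $\{x_n\}$ converges strongly to the point $x^*=P_Ff(x^*)$, which is the only solution in $F$ of*

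$$\langle(I-f)x^*,x-x^*\rangle\ge0,\qquad\forall x\in F.\tag{10}$$

**Proof.** Every trial step size not exceeding $\mu/L_i$ satisfies (8). Hence the line search terminates, and

$$\lambda_n^i\ge\min\{1,\rho\mu/L_i\}>0.\tag{11}$$

By Lemma 1, $F$ is closed and convex, so the contraction $P_Ff$ has a unique fixed point $x^*$. By (5), a point of $F$ solves (10) exactly when it is fixed by $P_Ff$. Put

$$v=f(x^*)-x^*,\qquad a_n=\|x_n-x^*\|^2,\qquad\gamma_n=(1-k)\alpha_n^0,$$

$$d_n^i=\|x_n-y_n^i\|^2+\|y_n^i-z_n^i\|^2+\|z_n^i-x_{n+1}\|^2.$$

Since $\langle A_ix^*,y_n^i-x^*\rangle\ge0$, identity (6) and Lemma 2 with $u=x^*$ give

$$\begin{aligned}2\langle x_{n+1}-z_n^i,x_{n+1}-x^*\rangle&=a_{n+1}+\|x_{n+1}-z_n^i\|^2-\|z_n^i-x^*\|^2\\&\ge a_{n+1}-a_n+(1-\mu)d_n^i.\end{aligned}$$

Since $2\langle f(x_n)-f(x^*),x_{n+1}-x^*\rangle\le k(a_n+a_{n+1})$, we also have

$$2\langle x_{n+1}-f(x_n),x_{n+1}-x^*\rangle\ge a_{n+1}-a_n+(1-k)(a_n+a_{n+1})-2\langle v,x_{n+1}-x^*\rangle.$$

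Add these $N+1$ inequalities with the respective weights $\alpha_n^1,\dots,\alpha_n^N$ and $\alpha_n^0$. By (9), the left-hand sides sum to zero. Therefore

$$\big[a_{n+1}-(1-\gamma_n)a_n\big]+\gamma_na_{n+1}+(1-\mu)\sum_{i=1}^N\alpha_n^id_n^i\le2\alpha_n^0\langle v,x_{n+1}-x^*\rangle.\tag{12}$$

Fix $\varepsilon>0$. We claim that (4) holds. Otherwise, $a_{n+1}>\max\{\varepsilon,(1-\gamma_n)a_n\}$ for all $n$ in an infinite set $J$. For such $n$ the bracket in (12) is positive. Dropping it and dividing by $\alpha_n^0$ gives

$$(1-k)\|x_{n+1}-x^*\|^2+(1-\mu)\sum_{i=1}^N\frac{\alpha_n^i}{\alpha_n^0}\,d_n^i\le2\langle v,x_{n+1}-x^*\rangle,\qquad n\in J.\tag{13}$$

By the Cauchy–Schwarz inequality, $\|x_{n+1}-x^*\|\le2\|v\|/(1-k)$ for $n\in J$, so the right-hand side of (13) is bounded. As $\alpha_n^i/\alpha_n^0\to\infty$, it follows that $d_n^i\to0$ along $J$ for every $i$. After passing to an infinite subset of $J$, the sequences $x_{n+1}$, $z_n^i$, $y_n^i$ and $x_n$ therefore all converge weakly along $J$ to the same point $w$. Moreover $w\in C$, because $y_n^i\in C$.

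Let $u\in C$. By Lemma 2,

$$2\lambda_n^i\langle A_iu,y_n^i-u\rangle\le\|x_n-u\|^2-\|z_n^i-u\|^2=\langle x_n-z_n^i,x_n+z_n^i-2u\rangle,$$

and the last expression tends to $0$ along $J$. In view of (11), we get $\langle A_iu,w-u\rangle\le0$ for every $i$. Thus $w\in F$ by Lemma 1. Now (13) and (10) yield

$$0<(1-k)\varepsilon\le2\langle v,w-x^*\rangle\le0,$$

a contradiction. So the inequality in (4) holds for all $n$ from some index $m$ on.

Iterating it, we obtain

$$a_{n+1}\le\max\Big\{\varepsilon,\ a_m\prod_{j=m}^n(1-\gamma_j)\Big\},\qquad n\ge m.$$

The product tends to $0$ because $\sum_j\gamma_j=\infty$. Hence $\limsup_{n\to\infty}a_n\le\varepsilon$. Since $\varepsilon$ was arbitrary, $x_n\to x^*$. □

The proof used (a) and (b) only through $\sum_n\alpha_n^0=\infty$ and $\alpha_n^i/\alpha_n^0\to\infty$. It therefore also establishes the following statement, in which some of the weights $\alpha_n^i$ may tend to zero.

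**Corollary 1.** *Theorem 1 remains true if (a) and (b) are replaced by*

$$\sum_{n=1}^\infty\alpha_n^0=\infty\qquad\text{and}\qquad\lim_{n\to\infty}\frac{\alpha_n^0}{\alpha_n^i}=0,\quad i=1,\dots,N.$$

The next example shows that boundedness of these ratios is not enough, even when (a) holds.

**Example 1.** Let $H=C=\mathbb R$, $N=2$, $A_1x=x$, $A_2x=0$, $f\equiv1$ and $\rho=\mu=\frac12$. Then $F=\{0\}$, $z_n^1=\frac34x_n$ and $z_n^2=x_n$. With $\alpha_n^0=\alpha_n^1=\frac1{n+2}$ and $\alpha_n^2=\frac n{n+2}$, Step 3 becomes

$$x_{n+1}=x_n+\frac1{n+2}\Big(1-\frac54x_n\Big).$$

The starting point $x_1=\frac45$ produces a constant sequence outside $F$.

## 4. Application to Image Restoration Problems

The application in [7] concerns an image observed through several blurs. Let $B_1,\dots,B_N$ be real blurring matrices with $q$ columns, let $b_1,\dots,b_N$ be the observed images, and let $C\subseteq\mathbb R^q$ be a nonempty closed convex set of admissible images. We seek a common solution of

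$$\min_{x\in C}\tfrac12\|B_ix-b_i\|^2,\qquad i=1,\dots,N.\tag{14}$$

**Corollary 2.** *Suppose that the set $F$ of common solutions of (14) is nonempty. Run Algorithm 1 with $A_ix=B_i^T(B_ix-b_i)$, a strict contraction $f$ of $\mathbb R^q$, and weights as in Theorem 1 or Corollary 1. Then $\{x_n\}$ converges to $x^*=P_Ff(x^*)$. For $f\equiv0$, the limit is the common solution of least norm.*

**Proof.** Each $A_i$ is Lipschitz continuous. It is also monotone, since $\langle A_ix-A_iy,x-y\rangle=\|B_i(x-y)\|^2$. As $A_i$ is the gradient of the $i$th convex objective in (14), the set $VI(C,A_i)$ consists of the minimizers of that objective over $C$. Apply Theorem 1 or Corollary 1. □

The hypothesis $F\ne\emptyset$ holds for noise-free observations of an image in $C$. It can fail for noisy data.

## 5. Conclusions

We proved the strong convergence theorem of [7] for monotone, Lipschitz continuous variational inequalities with a common solution, with no additional hypothesis. The argument rests on two inequalities. Inequality (7) gives both the descent of each extragradient step and the identification of weak limits. Inequality (12) replaces the boundedness induction, the separate residual and distance estimates, and the lemmas on real sequences. The only properties of the convex weights that are needed are that $\sum_n\alpha_n^0$ diverges and that each ratio $\alpha_n^0/\alpha_n^i$ tends to zero.
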